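# THE COST OF CRITERIA FOR H-MATRICES AND OF ERROR BOUNDS FOR LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subclasses of H-matrices such as the $GSDD_1^+$ matrices are described by inequalities that can be evaluated in linear time. We ask what an exact description must cost. Our model allows arbitrary semialgebraic binary operations and finitely many free choices, and charges only for the most expensive inequality. For full matrices of order $n$ the answer is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. For sparse matrices with $m$ entries, a cost of $m^{1+o(1)}$ on all patterns would imply that the permanent has subexponential border complexity. Up to an additive term of the size of the input, the same lower bounds hold for the exact solution of strictly diagonally dominant systems. They also hold for any upper bound on $\|M^{-1}\|_\infty$, or on the error constant of the linear complementarity problem, that grows like a power less than two of the true value on normalized $GSDD_1^+$ matrices.

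*Mathematics subject classification (2020):* 15B48, 68Q17, 65F35, 90C33.

*Keywords and phrases:* H-matrices, $GSDD_1^+$ matrices, infinity norm bound, linear complementarity problems, algebraic complexity.

## 1. Introduction

For a real matrix $M=(m_{ij})$ of order $n$, write $r_i(M)=\sum_{j\ne i}|m_{ij}|$ and

$$N_1=\{i:0<|m_{ii}|\leqslant r_i(M)\},\qquad N_2=\{i:|m_{ii}|>r_i(M)\}.$$

The matrix is strictly diagonally dominant (SDD) if $N_2$ contains every index. It is an H-matrix if $MD$ is SDD for some positive diagonal $D$. An M-matrix is an H-matrix with positive diagonal and nonpositive off-diagonal entries. A matrix with these signs is an M-matrix exactly when its leading principal minors are positive [5]. A *pattern* is a set of positions that contains the diagonal, and a matrix has this pattern if it vanishes elsewhere. We write $m$ for the number of positions.

Many subclasses of H-matrices have been proposed, among them CKV-type matrices [11], $GSDD_1$ matrices [12] and the $GSDD_1^+$ matrices of Geng, Sun, Wang and Zhao [15]. Each comes with a cheap membership test, a bound for $\|M^{-1}\|_\infty$ and an error bound for the linear complementarity problem (LCP). This paper concerns the limits of that approach. Can a cheap criterion recognize every H-matrix? Can a cheap bound have guaranteed quality, even on one of these subclasses?

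We first fix the definitions.

**DEFINITION 1.** [15] Let $N_1$ and $N_2$ be nonempty and cover all indices. For $i\in N_2$ put

$$R_i=\kappa\sum_{t\in N_2\setminus\{i\}}|m_{it}|+\sum_{t\in N_1}|m_{it}|,\qquad \kappa=\max_{i\in N_2}\frac{\sum_{t\in N_1}|m_{it}|}{|m_{ii}|-\sum_{t\in N_2\setminus\{i\}}|m_{it}|}.$$

Then $M$ is a $GSDD_1^+$ matrix if, for all $i\in N_2$ and $j\in N_1$,

$$\Big(R_i-\sum_{t\in N_2\setminus\{i\}}\frac{|m_{it}|R_t}{|m_{tt}|}\Big)\Big(|m_{jj}|-\sum_{t\in N_1\setminus\{j\}}|m_{jt}|\Big)>\sum_{t\in N_1}|m_{it}|\sum_{t\in N_2}\frac{|m_{jt}|R_t}{|m_{tt}|}. \tag{1}$$

**DEFINITION 2.** A *test of length $s$* in real variables is a list $g_i=\varphi_i(u_i,v_i)$, $i=1,\dots,s$. Here $u_i,v_i$ are variables or earlier members of the list, each $\varphi_i:\mathbb R^2\to\mathbb R$ is any semialgebraic function, and $\varphi_s$ takes only the values $0$ and $1$.

A set has *cost at most $s$* if membership in it is a Boolean function of finitely many tests of length at most $s$. A function $E$ has cost at most $s$ if, on its domain, the relation $E<\tau$ agrees with membership in such a set, where $\tau$ is one further variable.

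Arithmetic operations, real constants, moduli, maxima and radicals each count as one step. Branching algorithms are covered. The number of tests is not charged, so a search over all subsets or permutations is free.

**EXAMPLE 1.** The three classes named above have cost $O(m)$. So do the bounds in [15, Theorems 6 and 9], even after taking the infimum over their parameter $\varepsilon$. Indeed, that infimum is less than $\tau$ exactly when finitely many strict inequalities, affine in $\varepsilon$, have a common solution. This can be checked two inequalities at a time.

**DEFINITION 3.** [7] The *border complexity* $\underline L(P)$ of a tuple of complex polynomials is the least $\ell$ such that $P$ is a coefficientwise limit of tuples computed from variables and constants by circuits with at most $\ell$ additions and multiplications.

We use the permanent $\mathrm{per}_n$ and the clique polynomials

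$$\mathrm{Cl}_{k,n}=\sum_{i_1,\dots,i_k=1}^n\ \prod_{p<q}x^{pq}_{i_pi_q}.$$

**DEFINITION 4.** A task posed for each pattern is *elimination-hard* if the following three statements hold.

(a) On the full pattern of order $n$ its cost is at least $cn^\omega-n^2$, for an absolute constant $c>0$.

(b) If its cost is $m^{1+o(1)}$ on all patterns, then $\underline L(\mathrm{Cl}_{k,n})\leqslant n^{4+o(1)}$ for every fixed $k$, and $\underline L(\mathrm{per}_n)=2^{o(n)}$.

(c) If its cost is $O(m^\sigma)$ on all patterns, with $1\leqslant\sigma\leqslant2$, then $\underline L(\operatorname{tr}A_1\cdots A_k)=O_k(m^{1+3\sigma/4})$ whenever the matrices $A_i$ have at most $m$ indeterminate entries in total and zeros elsewhere.

We prove that four tasks are elimination-hard:

- recognizing H-matrices (Theorem 4);
- bounding $\|M^{-1}\|_\infty$ on normalized $GSDD_1^+$ matrices by a constant times a power less than two of its value (Theorem 5);
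- solving SDD M-matrix systems exactly (Corollary 2);
- bounding the LCP error constant in the same sense as $\|M^{-1}\|_\infty$ (Theorem 6).

Statement (a) is unconditional, but it exceeds the size of the input only if $\omega>2$. Statements (b) and (c) do not depend on $\omega$. By (b), almost linear cost is impossible if the permanent has exponential border complexity. By (c), every exponent below $4/3$ is impossible under the border analogue of the $k$-cycle hypothesis [2], which asserts that the exponent for these traces tends to $2$ as $k$ grows. Both hypotheses are unproved, and they are at least as strong as their versions for exact circuits.

The closest earlier result is due to Andrews [3], building on Andrews and Forbes [4]. It shows that every nonzero multiple of the determinant is as hard as approximate matrix multiplication. After denominators are cleared, this already yields the bound for full matrices in Theorem 4 when only the four arithmetic operations are used. Their degeneration to a product of leading minors is also the idea behind (3) below.

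We add two things. The first is the treatment of arbitrary algebraic operations, after which the tested function need not be a polynomial multiple of the determinant. The second is the recovery of a whole Schur complement from a test for singularity, which gives the results for sparse matrices. We know of no earlier result of type (b) for linear systems. Lower bounds such as [14] concern algorithms restricted to matrix–vector products.

Demmel, Diament and Malajovich [13] conjectured that guaranteed condition estimates cannot be cheap, and showed that they are as hard as testing whether a matrix product is zero. Theorem 5 gives a bound of the conjectured kind for estimators that are not supplied with a factorization. The use of valuations in decision complexity follows Lickteig [16], and the combination of Newton's iteration with border complexity follows Bürgisser [7]. The iteration in Theorem 3 resembles the hardness amplification for noncommutative circuits in [9].

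Section 2 proves the general results on detecting singularity. Section 3 applies them to criteria for H-matrices, Section 4 to infinity norm bounds, and Section 5 to the LCP.

## 2. Detecting singularity and Schur complements

In this section we show that one test for singularity contains enough computation to produce all entries of a Schur complement.

A pattern of order $n$ is *$r$-admissible*, where $2\leqslant r<n$, if it contains the leading $r\times r$ block and all of column $r$. For a matrix $Z$ with this pattern write

$$Z=\begin{pmatrix}X&A\\B&C\end{pmatrix},\qquad W(a)=AC^{-1}B,\qquad S=X-W(a)=LTU. \tag{2}$$

Here $X$ has order $r$, the list $a$ contains the free entries of $A,B,C$, the matrices $L$ and $U$ are unit lower and upper triangular, and $T=\operatorname{diag}(t_1,\dots,t_r)$.

Let $\Sigma$ be the set of real $Z$ for which $\det S=0$, while $\det C$ and the first $r-1$ leading minors of $S$ are nonzero. The change of variables $Z\mapsto(a,L,U,t)$ is birational. It gives analytic coordinates near each point of $\Sigma$, in which $\Sigma$ is the hyperplane $t_r=0$.

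**DEFINITION 5.** A set of pairs $(Z,\delta)$ *detects singularity* if there is a nonempty relatively open $V\subseteq\Sigma$ with the following property. For every neighbourhood $\mathcal U$ of a point of $V$ and every $\delta_0>0$, membership in the set is not constant on $\mathcal U\times(0,\delta_0)$.

We recall some known results. For a ring $\mathcal A$ of power series in $\delta$ and other variables, put $\mathcal A^*=\bigcup_q\mathcal A[\delta^{1/q},\delta^{-1}]$. Its units are the powers of $\delta$ multiplied by series with nonzero constant term.

**THEOREM 1.** (Abhyankar–Jung, see [17]) *Let $\mathcal A$ be a ring of formal power series over an algebraically closed field of characteristic zero, or of convergent complex power series. A polynomial over $\mathcal A^*$ whose leading coefficient and discriminant are units splits into linear factors over $\mathcal A^*$.*

This is the case of the cited theorem in which the discriminant is a unit times a power of one variable. One first divides by the leading coefficient and rescales the unknown by a power of $\delta$.

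We also use the following facts [7, 8].

(F1) A circuit of size $\ell$ for a polynomial gives one of size $O(\ell)$ for its gradient (Baur–Strassen).

(F2) Truncating the outputs of a circuit to degree $d$ multiplies its size by $O(d^2)$.

(F3) The condition $\underline L\leqslant\ell$ is given by polynomial equations with rational coefficients. These hold for all circuits of size $\ell$ over any field of characteristic zero. The same relation holds between border rank and rank of tensors.

(F4) The border rank of $r\times r$ matrix multiplication is at least $r^\omega$ (Bini).

Write $K\{x\}$ for the field of Puiseux series over $K$. Let $\mathbb K_0$ be an algebraic closure of $\mathbb C(a,L,U)$, and put

$$\mathbb K_i=\mathbb K_{i-1}\{t_i\},\qquad \mathbb K=\mathbb K_r\{\delta\}.$$

These fields are algebraically closed. Let $\mathbb F$ be the algebraic closure of $\mathbb C(Z,\delta)$ in $\mathbb K$.

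A nonzero $w\in\mathbb K$ has a leading term $c\,t^\lambda\delta^e$ with $c\in\mathbb K_0$, obtained by minimizing $(e,\lambda_r,\dots,\lambda_1)$ lexicographically. We call $\lambda(w)=\lambda\in\mathbb Q^r$ its *weight*. Let $\mathcal O$ and $\mathfrak m$ be the ring and maximal ideal of this valuation. In particular $t_i\in\mathfrak m$, and $t_i/t_j\in\mathfrak m$ for $i>j$.

If a matrix $Y$ has the triangular factorization $L_YP_YU_Y$ with pivots $p_i(Y)$, then

$$LT^{1/2}YT^{1/2}U=\big(L\,T^{1/2}L_YT^{-1/2}\big)\,(TP_Y)\,\big(T^{-1/2}U_YT^{1/2}\,U\big). \tag{3}$$

Thus inserting $Y$ multiplies $t_i$ by $p_i(Y)$. It changes $L$ and $U$ only by terms containing a factor $(t_i/t_j)^{1/2}$ with $i>j$.

**LEMMA 1.** *Suppose a set of cost $s$ detects singularity. Then there are $j\leqslant s$, elements $g_1,\dots,g_{j-1}\in\mathbb F$ and nonzero $w_1,\dots,w_j\in\mathbb F$ such that:*

1. *$w_i\in\mathbb C[u_i,v_i]$, where $u_i,v_i$ are among the entries of $Z$, $\delta$ and $g_1,\dots,g_{i-1}$;*
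2. *for $i<j$, $g_i$ is a root of a polynomial $P_i$ over $\mathbb C[u_i,v_i]$, and $w_i$ is the product of the leading coefficient and the discriminant of $P_i$;*
3. *$\lambda_r(w_j)>0$.*

*Proof.* Take $Z_0\in V$. Let $\mathcal R=\mathcal A^*$, where $\mathcal A$ is the ring of convergent complex series in $Z-Z_0$ and $\delta$. We view its elements as functions of real $Z$ near $Z_0$ and small $\delta>0$.

A nonzero $w\in\mathcal R$ has the form $\delta^e(w_0(Z)+o(1))$ with $w_0\not\equiv0$. Call it *critical* if $w_0$ vanishes on $\Sigma$ near $Z_0$. If $w$ is not critical, a small move of $Z_0$ within $V$ makes it a unit. Such moves preserve the finitely many memberships, units and identities already established.

Consider one of the tests, and suppose $g_1,\dots,g_{i-1}\in\mathcal R$. We show that $g_i\in\mathcal R$ after finitely many moves, unless we meet a critical element of $\mathbb C[u_i,v_i]$.

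The plane has a finite semialgebraic partition on whose parts $\varphi_i$ is continuous [6, Section 2.3]. Evaluate the polynomials describing these parts at $(u_i,v_i)$, and make each nonzero value a unit. Their signs are then constant, so $g_i$ is continuous.

The graph of $\varphi_i$ is described by the signs of finitely many polynomials $G(u,v,y)$. For each $(u,v)$, some $G(u,v,\cdot)$ that is not identically zero vanishes at $\varphi_i(u,v)$. Otherwise the graph would contain a vertical interval. Hence $g_i$ is pointwise a root of the product of those $G(u_i,v_i,y)$ that are nonzero in $\mathcal R[y]$.

Let $P_i$ be the squarefree part of this product over $\mathbb C(u_i,v_i)$, with denominators cleared. Then $P_i(g_i)=0$ on a dense set, and so everywhere by continuity. Define $w_i$ as in 2 and make it a unit. By Theorem 1 the roots of $P_i$ lie in $\mathcal R$. They are pointwise distinct, so the continuous function $g_i$ equals one of them.

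If no critical element appeared in any of the finitely many tests, all tests would be continuous, hence constant, on some $\mathcal U\times(0,\delta_0)$. This contradicts Definition 5. So some test meets a critical element $w_j\in\mathbb C[u_j,v_j]$.

All elements obtained so far in that test are algebraic over $\mathbb C(Z,\delta)$. Expand them in $\delta$ and then in $t_r$, with coefficients in an algebraic closure of the field of meromorphic germs in the remaining coordinates. Being algebraic, they lie in the algebraically closed subfield $F'\{t_r\}\{\delta\}$, where $F'$ is the algebraic closure of $\mathbb C(a,L,U,t_1,\dots,t_{r-1})$. An embedding of $F'$ in $\mathbb K_{r-1}$ that fixes the coordinates places them in $\mathbb F$. Criticality of $w_j$ becomes $\lambda_r(w_j)>0$. □

**LEMMA 2.** *There are integers $\alpha_i$ such that every coordinate of the weight of $w=\prod_{i\leqslant j}w_i^{\alpha_i}$ is nonzero.*

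*Proof.* It suffices to find, for each $k\in\{1,\dots,r\}$, an index $i$ with $\lambda_k(w_i)\ne0$. Then $\alpha$ need only avoid $r$ hyperplanes.

Fix $k$, and let $L',T',U'$ be the blocks of $L,T,U$ with indices $k,\dots,r$. Let $F_k\subseteq\mathbb K_{k-1}$ be the algebraic closure of the field generated over $\mathbb C$ by $a$, by $t_1,\dots,t_{k-1}$, and by the first $k-1$ columns of $L$ and rows of $U$.

The entries of $S'=L'T'U'$ are algebraically independent over $F_k$, and they are linear forms in $t_k,\dots,t_r$. Therefore

$$\mathcal H=F_k[[S',\delta]]^*$$

embeds in $\mathbb K$. By (2), it contains every entry of $Z$. Its units satisfy $\lambda_k=\dots=\lambda_r=0$.

We claim that every nonzero nonunit of $\mathcal H$ satisfies $\lambda_k>0$. Its lowest coefficient in $\delta$ is a series in $S'$ without constant term. Different homogeneous parts of this series have different total degrees in $t_k,\dots,t_r$. So it suffices to treat one homogeneous polynomial $h$ of positive degree.

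Let $c_\mu(L',U')t^\mu$ be the lowest term of $h(L'T'U')$, where $\mu=(\mu_k,\dots,\mu_r)$. By (3), the coefficient of $t^\mu$ in $h(L'T'^{1/2}YT'^{1/2}U')$ is

$$c_\mu(L',U')\prod_{l=k}^r p_l(Y)^{\mu_l}=c_\mu(L',U')\prod_{l=k}^r\Delta_l(Y)^{\mu_l-\mu_{l+1}}.$$

Here the $\Delta_l$ are the leading minors of $Y$, and $\mu_{r+1}=0$. This coefficient is a polynomial in $Y$. The minors are distinct irreducible polynomials, so $\mu_k\geqslant\dots\geqslant\mu_r\geqslant0$. Since $\mu\ne0$, the claim follows.

Now let $i$ be the first index for which $w_i$ is not a unit of $\mathcal H$. It exists because $\lambda_r(w_j)>0$. By induction and Theorem 1, $g_1,\dots,g_{i-1}\in\mathcal H$. Hence $w_i\in\mathcal H$, and the claim gives $\lambda_k(w_i)>0$. □

**EXAMPLE 2.** Let $r=2$, and test the sign of $\operatorname{tr}S-\sqrt{(\operatorname{tr}S)^2-4\det S}$ near a singular $S$ with positive trace. This function has weight $(0,1)$, which no polynomial in $S$ can have. The missing coordinate is supplied by the radicand, whose weight is $(2,0)$.

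**THEOREM 2.** *Suppose a set of cost $s$ detects singularity on an $r$-admissible pattern.*

*(i) For every $d\geqslant1$ and every complex point $a_0$ with $\det C\ne0$, the Taylor polynomials of degree $d$ at $a_0$ of all $r^2$ entries of $W$ have joint border complexity $O_d(s+r^4)$.*

*(ii) If the pattern is full and $r=\lfloor n/2\rfloor$, then $s\geqslant cn^\omega$ for an absolute constant $c>0$.*

*Proof.* For $h\in\mathbb F$, let $\hat h\in\mathbb F[[\xi,z]]$ be its formal Taylor series under $(X,a)\mapsto(X+\xi,a+z)$, with $\delta$ fixed. With $w$ from Lemma 2, put

$$\Phi(\xi,z)=\log(\hat w/w)=\sum_i\alpha_i\log(\hat w_i/w_i).$$

*Step 1: $\Phi$ has small circuits.* Each $g_i$ is a simple root of $P_i$. By the formal implicit function theorem, $\hat g_i-g_i$ is a power series in the two increments $\hat u_i-u_i$ and $\hat v_i-v_i$. So is $\log(\hat w_i/w_i)$. Truncate these bivariate series at degree $d+1$, compose them, and apply (F1). We obtain a circuit over $\mathbb K$ of size $O_d(s)$ whose outputs agree with $\nabla_\xi\Phi$ through degree $d$.

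*Step 2: the gradient of $\Phi$ determines $W$.* Substitute

$$\xi=W(a+z)-W(a)+LT^{1/2}YT^{1/2}U, \tag{4}$$

and call the resulting series $\Psi(Y,z)$. Under (4), $S$ becomes $LT^{1/2}(I+Y)T^{1/2}U$. By (3), $t_k$ is multiplied by $p_k(I+Y)$, and the increments of $L$ and $U$ have all their coefficients in $\mathfrak m$.

By the chain rule we may compute $\Psi$ in the coordinates $(a,L,U,t)$. The derivations with respect to $a,L,U$, and the derivations $t_k\partial/\partial t_k$, act termwise on $\mathbb K$ and do not lower the valuation. They agree with the usual derivations on $\mathbb F$, because derivations extend uniquely to algebraic extensions in characteristic zero.

Write $w=c\,t^\lambda\delta^e(1+\rho)$ with $\rho\in\mathfrak m$. It follows that $\Psi\in\mathcal O[[Y,z]]$ and

$$\Psi(Y,0)\equiv\sum_{k=1}^r\lambda_k\log p_k(I+Y)\pmod{\mathfrak m}.$$

The quadratic part of the right side is

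$$-\sum_{k=1}^r\lambda_k\Big(\tfrac12y_{kk}^2+\sum_{l<k}y_{kl}y_{lk}\Big).$$

This form is nondegenerate by Lemma 2. So the Hessian of $\Psi$ in $Y$ at the origin is invertible over $\mathcal O$. Consequently the equation $\nabla_Y\Psi(Y,z)=\nabla_Y\Psi(0,0)$ has a unique formal solution $Y(z)$ with $Y(0)=0$, and its coefficients lie in $\mathcal O$.

For fixed $z$, (4) is an invertible affine change of variables whose linear part does not depend on $z$. Hence $H=\nabla_\xi^2\Phi(0,0)$ is invertible, and the solution of

$$\nabla_\xi\Phi(\xi,z)=\nabla_\xi\Phi(0,0),\qquad \xi(0)=0,$$

is obtained by inserting $Y(z)$ in (4). Since every $t_k$ lies in $\mathfrak m$, this solution satisfies

$$\xi(z)\equiv W(a+z)-W(a)\pmod{\mathfrak m}. \tag{5}$$

*Step 3: computing $\xi(z)$.* Start from $\xi=0$ and iterate

$$\xi\leftarrow\xi-H^{-1}\big(\nabla_\xi\Phi(\xi,z)-\nabla_\xi\Phi(0,0)\big).$$

Each round makes one more degree correct. The entries of $H^{-1}$ are constants of $\mathbb K$, so applying it takes $O(r^4)$ linear operations. By Step 1 and (F2), the truncation of $\xi(z)$ to degree $d$ has a circuit of size $O_d(s+r^4)$.

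This truncation therefore satisfies the equations in (F3). By (5), so does the Taylor polynomial of $W(a+z)-W(a)$. These are now rational identities in the indeterminates $a$, so they hold at every $a_0$ with $\det C\ne0$. Adding the constants $W(a_0)$ proves (i).

For (ii) take $d=2$. The circuit contains only $O(s)$ products of two nonconstant factors. The quadratic parts of its outputs therefore lie in the span of $O(s)$ products of linear forms. Hence the part of $\xi(z)$ that is bilinear in the increments $z_A,z_B$ of $A,B$ has rank $O(s)$. By (5) and (F3), the map $(z_A,z_B)\mapsto z_AC^{-1}z_B$ has border rank $O(s)$. Set $C=I$ and apply (F4). □

Next we apply Theorem 2 to patterns that encode circuits. Let $\mathcal T(m)$ be the largest cost needed to detect singularity on an admissible pattern with at most $m$ positions.

**LEMMA 3.** *Let $P(x,y,u)=\sum_{i,j=1}^r x_iy_jP_{ij}(u)$ have degree at most $d$, where $r\geqslant2$, and let $\underline L(P)\leqslant\ell$. Then*

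$$\underline L\big((P_{ij})_{i,j}\big)=O_d\big(\mathcal T(O(\ell+r^2))+\ell+r^4\big).$$

*Proof.* Consider the map that sends a polynomial $P$ to the matrix $\big(\partial_{x_i}\partial_{y_j}P(0,0,u)\big)$, truncated to degree $d$. It is linear and hence continuous. So it suffices to bound the border complexity of the image of an arbitrary $P$ that has a circuit of size $\ell$.

By (F1), a circuit of size $O(\ell+r)$ has the $r$ derivatives $\partial_{x_i}P$ among its gates. Differentiate all its gates in a direction $\dot y$ at $(0,0,u)$. The vector $\dot g$ of derivatives satisfies $\dot g=J\dot g+B\dot y$, where $J$ is strictly lower triangular. Each row of $(J,B)$ has at most two nonzero entries. All these entries are polynomials in $u$ with a joint circuit of size $O(\ell+r)$.

If $A$ selects the output gates and $C=I-J$, then

$$\big(\partial_{x_i}\partial_{y_j}P(0,0,u)\big)=AC^{-1}B=W(a(u)).$$

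Adding the leading block and column $r$ gives an $r$-admissible pattern with $O(\ell+r^2)$ positions. Apply Theorem 2(i) at $a_0=a(0)$, substitute $z=a(u)-a(0)$, and truncate to degree $d$. The last two operations are linear in the polynomial being approximated, so they pass to limits. □

**THEOREM 3.** *Detecting singularity on all admissible patterns is elimination-hard.*

*Proof.* Statement (a) is Theorem 2(ii).

For (b), suppose $\mathcal T(m)\leqslant m^{1+o(1)}$ and fix $k$. Start from

$$\prod_{p=1}^k\ \sum_{i=1}^n\ \prod_{q\ne p}y^{pq}_i,$$

which has a circuit of size $O_k(n)$. For a pair $p<q$, it is bilinear in the vectors $y^{pq}$ and $y^{qp}$. Lemma 3 with $r=n$ lets us replace every product $y_i^{pq}y_j^{qp}$ by a new variable $x_{ij}^{pq}$. This changes a bound $\ell$ on the border complexity into $(\ell+n^4)^{1+o(1)}$, and it preserves bilinearity in the remaining pairs. After $\binom k2$ replacements we reach $\mathrm{Cl}_{k,n}$, with the bound $n^{4+o(1)}$.

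For the permanent of a matrix $(b_{ij})$ of order $\nu$, fix $k\geqslant2$. Split the rows into groups $I_1,\dots,I_k$ and the columns into groups $K_1,\dots,K_k$, each of size at most $\lceil\nu/k\rceil$. Expanding Ryser's formula gives

$$\mathrm{per}_\nu=\sum_{J_q\subseteq K_q}\ \sum_{f_p:I_p\to\{1,\dots,k\}}\ \prod_q(-1)^{|K_q\setminus J_q|}\prod_{p,q}\ \prod_{i\in f_p^{-1}(q)}\ \sum_{j\in J_q}b_{ij}.$$

There are $2k$ summation variables, each with at most $n=k^{\lceil\nu/k\rceil}$ values, and each factor depends on at most two of them. So $\mathrm{per}_\nu$ arises from $\mathrm{Cl}_{2k,n}$ by substituting polynomials of circuit size $O(\nu^2)$. Hence $\underline L(\mathrm{per}_\nu)\leqslant k^{(4+o(1))\nu/k}$. Since $k$ is arbitrary, this is $2^{o(\nu)}$.

For (c), take $r=\lceil m^{\sigma/4}\rceil$, so that $r^2=O(m)$. At most $m$ diagonal entries of $A_1\cdots A_k$ are nonzero. Divide their indices into $O(m/r)$ groups of size at most $r$. For each group, apply Lemma 3 to $x^TA_1\cdots A_ky$ with $x,y$ supported on that group. Each application costs $O_k(m^\sigma)$, and the total is $O_k(m^{1+3\sigma/4})$. □

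Each reduction below changes the order by at most one, the number of positions by a constant factor, and the cost by $O(m)$. Such reductions preserve (a), (b) and (c).

## 3. Criteria for H-matrices

In this section we show that the boundary of the class of H-matrices already detects singularity.

Fix an $r$-admissible pattern. Let $Z^*$ have the entry $-1/(4n)$ in each off-diagonal position of the pattern, and let its row sums be zero. Since column $r$ is full, deleting row and column $r$ leaves an SDD matrix with positive diagonal.

Let $\mathcal U$ be a small open neighbourhood of $Z^*$ in which this property and the signs of all entries persist. On $\mathcal U$, every principal minor that omits the index $r$ is positive. Hence $\det C,t_1,\dots,t_{r-1}>0$ there, and

$$V=\{Z\in\mathcal U:\det Z=0\}$$

is a nonempty relatively open subset of $\Sigma$.

**THEOREM 4.** *Recognizing H-matrices is elimination-hard. On the full pattern of order $n\geqslant4$, the cost is at least $cn^\omega$, and at most $O(n^{\omega+\eta})$ for every $\eta>0$.*

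*Proof.* Order the indices so that $r$ comes last. The criterion by leading minors shows that $Z\in\mathcal U$ is an H-matrix exactly when $t_r>0$. So the set of H-matrices detects singularity, with $\delta$ unused. Theorems 2 and 3 give the lower bounds.

For the upper bound, form the comparison matrix, which has diagonal entries $|m_{ii}|$ and off-diagonal entries $-|m_{ij}|$. Recursive block elimination checks that all its pivots are positive in $O(n^{\omega+\eta})$ steps [8, Chapter 16]. □

A cheaper sufficient criterion fails near almost all of the boundary, in the following sense.

**COROLLARY 1.** *Let $n\geqslant4$, and let $\Gamma$ be the set of $n\times n$ matrices with negative off-diagonal entries and a positive null vector. If a subclass of the H-matrices has cost less than $cn^\omega$, then every point of a dense open subset of $\Gamma$ has a neighbourhood disjoint from that subclass.*

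*Proof.* Scaling the columns by the null vector shows that the proper principal minors of a matrix in $\Gamma$ are positive. So $\Gamma\subseteq\Sigma$, and $\Gamma$ is relatively open because the null vector varies continuously. It contains no H-matrix. If the closure of the subclass contained a nonempty open part of $\Gamma$, the subclass would detect singularity, contrary to Theorem 2(ii). □

**REMARK 1.** Two restrictions matter here. First, the choices in Definition 2 are finite in number. If $n$ real numbers may be guessed, a scaling matrix is checked in $O(m)$ steps. Second, the results concern exact recognition. With a tolerance and a bound on the conditioning, nearly linear algorithms exist whose cost depends polylogarithmically on those quantities [1].

## 4. Infinity norm bounds for the inverse of $GSDD_1^+$ matrices

Membership in the class $GSDD_1^+$ is cheap. We now show that estimating the inverse within this class is not.

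**DEFINITION 6.** Consider the $GSDD_1^+$ matrices of a given pattern that have positive diagonal and $\|M\|_\infty\leqslant1$. A function $E$ on these matrices is a *subquadratic bound* for a function $f$ if

$$f(M)\leqslant E(M)\leqslant Kf(M)^\theta$$

for some $K$ and some $1\leqslant\theta<2$. Both constants may depend on the pattern.

This includes every bound that is accurate within a factor depending only on $n$. The bound may use the signs of the entries.

For $Z\in\mathcal U$, let $b$ be column $r$ of $Z$. Let $Q$ be obtained from $Z$ by replacing that column by minus the sum of the other columns. At $Z^*$ we have $Q=Z^*$. After shrinking $\mathcal U$, the matrix $I-Q$ is therefore stochastic, and $b$ has no zero entry. Put

$$M(Z,\delta)=\begin{pmatrix}Q+\delta I&b\\ \delta^3e_1^T&\delta\end{pmatrix},$$

where $e_1$ is the first unit vector.

**LEMMA 4.** *Fix $Z\in\mathcal U$. For all small $\delta>0$, the matrix $M=M(Z,\delta)$ is a $GSDD_1^+$ matrix with positive diagonal and $\|M\|_\infty\leqslant1$. If $Z\in V$, then $\|M^{-1}\|_\infty=O(\delta^{-1})$. If $Z\notin V$, then $\|M^{-1}\|_\infty\geqslant c_Z\delta^{-2}$ for some $c_Z>0$.*

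*Proof.* The norm condition holds near $Z^*$ because $\|M(Z^*,0)\|_\infty<3/4$. For $\delta<\min_i|b_i|$ we have $N_1=\{1,\dots,n\}$, $N_2=\{n+1\}$ and $R_{n+1}=\delta^3$. Condition (1) becomes $\delta^4>\delta^5|b_j|$, which holds.

Let $\pi$ be a probability vector with $\pi^TQ=0$. The columns of $Z$ other than column $r$ are independent and span the range of $Q$. Consequently

$$Z\in V\iff b=Qh\ \text{ for some }h\iff\pi^Tb=0.$$

*Case 1.* Let $b=Qh$. The matrix $\delta(Q+\delta I)^{-1}$ is stochastic, so

$$\|(Q+\delta I)^{-1}b\|_\infty=\|h-\delta(Q+\delta I)^{-1}h\|_\infty\leqslant2\|h\|_\infty. \tag{6}$$

If a vector $(y,\zeta)\in\mathbb R^n\times\mathbb R$ is mapped by $M$ into the unit ball, it follows that

$$\|y\|_\infty\leqslant\delta^{-1}+2\|h\|_\infty|\zeta|,\qquad|\zeta|\leqslant\delta^{-1}+\delta^2\|y\|_\infty. \tag{7}$$

Both quantities are therefore $O(\delta^{-1})$.

*Case 2.* Let $\pi^Tb\ne0$, and let $(y,\zeta)$ be the last column of $M^{-1}$. Multiplying the first $n$ equations by $\pi^T$ gives $\delta\pi^Ty=-\zeta\pi^Tb$. The last equation then yields

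$$1=\delta^3y_1+\delta\zeta\leqslant\delta^2\big(\delta+|\pi^Tb|^{-1}\big)\|y\|_\infty.\qquad□$$

**THEOREM 5.** *Computing a subquadratic bound for $\|M^{-1}\|_\infty$ is elimination-hard. On the full pattern, cost $O(n^{\omega+\eta})$ suffices for every $\eta>0$.*

*Proof.* Let $E$ have cost $s$, and choose a rational $\gamma\in(\theta,2)$. The condition

$$E(M(Z,\delta))<\delta^{-\gamma}$$

has cost $s+O(m)$. By Lemma 4, it holds for all small $\delta$ when $Z\in V$, and it fails for all small $\delta$ when $Z\in\mathcal U\setminus V$. So it detects singularity, and Theorem 3 applies. Fast matrix inversion gives the upper bound. □

**COROLLARY 2.** *Computing $\|M^{-1}b\|_\infty$ for SDD M-matrices $M$ and arbitrary $b$ is elimination-hard. Hence so is solving these systems exactly.*

*Proof.* The matrix $Q+\delta I$ is an SDD M-matrix. Let $x=(Q+\delta I)^{-1}b$. For $Z\in V$, (6) shows that $x$ stays bounded as $\delta\to0$. For $Z\notin V$, we have $\|x\|_\infty\geqslant|\pi^Tb|/\delta$. So the condition $\|x\|_\infty<\delta^{-1/2}$ detects singularity. □

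## 5. Error bounds for the LCP with $GSDD_1^+$ matrices

Given $M$ and $q$, the LCP asks for $x\geqslant0$ with $Mx+q\geqslant0$ and $x^T(Mx+q)=0$. An H-matrix with positive diagonal gives a unique solution $x^*$. Chen and Xiang [10] proved that

$$\|x-x^*\|_\infty\leqslant\beta(M)\,\|\min\{x,Mx+q\}\|_\infty,\qquad\beta(M)=\max_D\|(I-D+DM)^{-1}\|_\infty,$$

where $D$ ranges over the diagonal matrices with entries in $[0,1]$.

The constant $\beta(M)$ can be much larger than $\|M^{-1}\|_\infty$, so Theorem 5 does not apply to it directly. We check that the cancellation in (6) survives every choice of $D$.

**THEOREM 6.** *Computing a subquadratic bound for $\beta(M)$ is elimination-hard.*

*Proof.* Let $M=M(Z,\delta)$. For $Z\notin V$, Lemma 4 gives $\beta(M)\geqslant\|M^{-1}\|_\infty\geqslant c_Z\delta^{-2}$.

Let $Z\in V$ and $b=Qh$. Write $D=\operatorname{diag}(D',d)$, and put

$$\Lambda=I-D'+\delta D',\qquad G=\Lambda+D'Q.$$

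Then $G$ is the leading block of $I-D+DM$. It is an SDD M-matrix with the same row sums as $\Lambda$, so $G^{-1}\Lambda$ is stochastic. The diagonal entries of $\Lambda$ are at least $\delta$. Therefore

$$\|G^{-1}\|_\infty\leqslant\delta^{-1},\qquad\|G^{-1}D'b\|_\infty=\|h-G^{-1}\Lambda h\|_\infty\leqslant2\|h\|_\infty.$$

The last diagonal entry $1-d+d\delta$ is also at least $\delta$. Thus (7) holds for $I-D+DM$, uniformly in $D$, and $\beta(M)=O(\delta^{-1})$. The argument of Theorem 5 now applies unchanged. □

## Conclusions

In the model of Definition 2, exact recognition of full H-matrices has the same exponent as matrix multiplication. For sparse matrices, an exact criterion of almost linear cost would give the permanent subexponential border complexity. The same obstacles apply to exact solvers for SDD systems. Already within the class $GSDD_1^+$, they apply to subquadratic bounds for the inverse and for the LCP error constant. All of these results follow from Theorem 2, which extracts a whole Schur complement from a test for singularity.

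Three questions remain open: whether border complexity can be replaced by exact circuit size in (b) and (c), whether the conditional exponent $4/3$ can be raised to $2$, and how many freely chosen real parameters a cheap exact criterion needs.
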